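\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\logit}{\operatorname{logit}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{When Can an Imperfect Predictor Reveal Unobserved No-Purchase Choice?\\ A Sharp Criterion and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sales records show what buyers chose, but not how many customers left without buying. Xiong, Talluri and Wang (2026) propose to recover the no-purchase probability by calibrating a biased black-box predictor against purchase-only data. Their guarantees take the level of the inside utilities as given, and purchases do not reveal that level. We determine exactly when calibration is possible, for an arbitrary smooth distribution of valuations and a market size that may depend arbitrarily on prices. If the bias is affine in logit space, the no-purchase probability is identified if and only if the mix of purchases changes somewhere when all prices rise by the same amount. The multinomial logit fails this test. Every latent-class logit passes it, unless its purchase shares are those of a single logit. If the predictor only preserves order, demand is identified up to a constant factor if and only if the test is passed at a dense set of demand levels. Without a predictor, demand is never identified, even up to a factor. We also give an estimator that needs no smoothness of the valuation density and tolerates predictor error $\varepsilon$. With $n$ purchases and a departure $\kappa$ from logit behavior, its error is of order $(n\kappa^2)^{-1/2}+\varepsilon/\kappa$ under affine bias and $(n\kappa^2)^{-1/3}+\varepsilon/\kappa$ under monotone bias. The exponents do not depend on the number of products, and both rates are minimax optimal.
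\end{abstract}

\section{Introduction}

A firm that records only transactions cannot tell a small market from an unattractive offer. The difficulty grows when prices follow traffic, as they do in hotels and airlines, because changes in sales volume then mix arrivals with price response. Yet pricing and assortment decisions depend on how many customers an offer drives away.

Xiong, Talluri and Wang (2026), henceforth XTW, suggest using an external predictor of the no-purchase probability, such as a model trained in another market. They allow it to be distorted by an unknown affine map of the log-odds, or by an unknown nearly monotone map. They remove the distortion through a logit identity: the outside log-odds equal the outside utility minus the inclusive value of the offer.

Their analysis leaves the central unknown to an assumption. It requires a consistent estimate of the inclusive value, and its covariance condition (their Assumption 2(ii)) excludes an intercept from the outside utility. Purchases determine inside utilities only up to a common shift. Such a shift changes every no-purchase probability, and the predictor's unknown intercept absorbs it. The level of the calibrated probabilities is therefore set by the normalization. This leaves open whether purchases and a biased predictor can ever \emph{determine} that level.

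We show that they can. Suppose that all prices rise by one dollar. Nobody switches products, and some customers leave. If the leavers differ from the average buyer, the purchase shares move. The size of the move reveals the fraction who left, provided we know which products the leavers had been buying. By the symmetry of demand derivatives, this composition is the normal vector to a level set of the no-purchase probability. An order-preserving predictor has the correct level sets, whatever its bias.

The argument has three ingredients:
\begin{itemize}
\item \textbf{Utility that is linear in price.} Tastes and price sensitivities may be heterogeneous and arbitrarily correlated.
\item \textbf{Shares that respond to a uniform price change.} This can be checked from purchases alone.
\item \textbf{A predictor that ranks offers approximately correctly.} Its numerical values may be far from the truth.
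\end{itemize}

\paragraph{Contributions.}
We give (i) a necessary and sufficient condition for identifying the no-purchase probability, and hence market size, under affine bias (Theorem~\ref{thm:lin}); (ii) a necessary and sufficient condition for identifying demand up to scale under monotone bias (Theorem~\ref{thm:mon}); and (iii) an estimator with finite-sample guarantees, together with matching lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}). None of these results uses a parametric choice model, a normalization of utility levels, or a model of arrivals.

\section{Related Literature}

\subsection{Unobserved No-Purchases and Market Size}

Earlier work obtains the missing information in three main ways.
\begin{itemize}
\item \emph{Restrictions on arrivals.} Talluri and van Ryzin (2004) and Newman et al.\ (2014) combine the multinomial logit (MNL) with a model of the arrival process. Li, Talluri and Tekin (2025) treat MNL data shaped by the firm's own controls. Zhang (2024) identifies a parametric model of market size within random-coefficients logit demand, using the nonlinearity of that system.
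\item \emph{Numerical information on the outside share.} Vulcano, van Ryzin and Ratliff (2012) use a known market share. Bugni, Horowitz and Zhang (2026) assume only that the outside share lies in a given set, and derive identified sets in a parametric random-coefficients model. They also record the familiar fact that conditional shares do not identify the MNL intercept.
\item \emph{A biased predictor.} XTW is the closest work. The calibration problem and both bias models are theirs. They treat the monotone case with the rank estimator of Han (1987).
\end{itemize}
We work in the third setting, with both valuations and arrivals left nonparametric.

\subsection{Sources of the Method}

The symmetry we use is the Williams--Daly--Zachary theorem (see McFadden, 1981). Abaluck and Adams-Prassl (2021) use departures from it to identify consideration probabilities, which is similar in spirit to our use of conditional shares. Our counterexamples rely on the observation that total demand determines the valuation distribution (Armstrong and Vickers, 2015).

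Inferring the size of a population from its change in composition after a known removal is the change-in-ratio method of ecology (Kelker, 1940). Turning an ordinal scale into a ratio scale through an integrating factor is how thermodynamics defines absolute temperature (Carath\'eodory, 1909). Our estimator uses balancing weights in the manner of Hirshberg and Wager (2021), and one proof uses the minimization formula of Rockafellar and Uryasev (2000).

\section{Problem Setup}

\paragraph{Choice model.}
Fix a context and an assortment of $J\ge2$ items with prices $x\in\R^J$. A customer has valuations $V\in\R^J$, measured relative to the outside option. The law of $V$ has a density and a finite mean, and does not depend on $x$. She buys the item maximizing $V_i-x_i$ if this maximum is positive. Random positive price coefficients are covered, since each customer's utilities can be divided by her own coefficient.

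Let $p_i(x)$ be the probability of buying item $i$, and put
\[
p_0(x)=\PP(V\le x),\qquad m=1-p_0,\qquad q_i=p_i/m,\qquad W(x)=\E\max\{0,\max_i(V_i-x_i)\}.
\]
Thus $m$ is the purchase probability, $q=(q_1,\dots,q_J)$ is the vector of shares among buyers, and $W$ is consumer surplus. A dot denotes the derivative along a uniform price increase, $\dot f=\sum_i\partial_if$. By dominated convergence, $W$ is $C^1$ and
\begin{equation}\label{eq:wdz}
\partial_iW=-p_i,\qquad \dot W=-m,\qquad W(x)=\int_0^\infty m(x+t\one)\,dt .
\end{equation}
A model is \emph{regular} if $W$ is $C^\infty$ and the density $\partial_1\cdots\partial_Jp_0$ is everywhere positive. Then $0<m<1$ and $\dot m<0$. We use regularity only for the identification results. Throughout, $\sigma(u)=1/(1+e^{-u})$.

\paragraph{Missing data and predictor.}
We observe $n$ i.i.d.\ purchases $(x_k,i_k)$, where $x_k\sim P$ and $\PP(i_k=i\mid x_k)=q_i(x_k)$. The law $P$ is proportional to $m$ times an unknown measure of arrivals. That measure is unrestricted, so neither $P$ nor the sales volume carries information about $m$. We can also evaluate a predictor $\tilde p_0$, and we write $y(x)=\logit\tilde p_0(x)$.

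\paragraph{Identification.}
For the population results, prices range over a bounded open convex set $\X$, on which $q$ and $y$ are known. Given an assumption on the predictor, a regular model is \emph{compatible} if it has shares $q$ on $\X$ and satisfies that assumption with the same $y$, possibly through a different distortion. A quantity is \emph{identified} if all compatible models agree on it.

\section{Key Structural Identity}

In a regular model define $g=\nabla m/\dot m$. This is the normal to the level set of $m$, scaled so that its entries sum to one. It is unchanged by a smooth increasing transformation of $m$ with nonzero derivative.

\begin{lemma}\label{lem:key}
In a regular model, $g_i=\dot p_i/\dot m$ and
\begin{equation}\label{eq:key}
\dot q=\frac{\dot m}{m}\,(g-q).
\end{equation}
Hence $\dot q(x)=0$ if and only if $\nabla m(x)$ is a multiple of $\nabla W(x)$. Wherever $\dot q_i\neq0$,
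\begin{equation}\label{eq:grad}
\nabla\log m=\frac{\dot q_i}{g_i-q_i}\,g .
\end{equation}
\end{lemma}

Purchases supply $q$ and $\dot q$, and the predictor supplies $g$. For example, suppose an item accounts for $50\%$ of buyers and $70\%$ of marginal buyers. If a small uniform price increase lowers its share to $49\%$, then about $5\%$ of all buyers have left.

Call a price vector \emph{responsive} if $\dot q(x)\ne0$. An MNL with a common price coefficient has no responsive prices, because a uniform increase cancels from its shares. Responsiveness does not remove the need for a predictor.

\begin{proposition}[Purchases alone never suffice]\label{prop:none}
Without a predictor, $m$ is not identified on $\X$ in any regular model, even up to a constant factor.
\end{proposition}

Appendix~\ref{app:id} contains the proofs of these and all other identification results.

\section{Linearly Biased Predictor}

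\begin{assumption}[Affine bias in logit space]\label{as:lin}
On $\X$, $y=a^*+b^*\logit p_0$ for unknown $a^*\in\R$ and $b^*\neq0$.
\end{assumption}

XTW also allow mean-zero noise. At the population level it is removed by replacing $y$ with its conditional mean given $x$.

\subsection{Identification}

\begin{theorem}[Identification of the no-purchase probability]\label{thm:lin}
Consider a regular model satisfying Assumption~\ref{as:lin}. Then $p_0$ is identified on $\X$ if and only if $\X$ contains a responsive price vector.
\end{theorem}

Market size is then identified as well, since it equals expected sales divided by $m$. When the condition fails, the proof constructs a compatible model for every sufficiently small shift of the outside log-odds.

\subsection{Example: Latent-Class Logit}

Suppose there are finitely many classes $c$, with weights $\pi_c>0$. Class $c$ follows an MNL with inside utilities $u_{ci}-\beta_cx_i$, where $\beta_c>0$, and outside utility zero. This model is regular, and its surplus $W$ is real-analytic.

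\begin{proposition}\label{prop:lc}
A latent-class logit has no responsive price in $\X$ if and only if all classes have the same $\beta_c$ and the same differences $u_{ci}-u_{cj}$. Otherwise almost every price in $\X$ is responsive.
\end{proposition}

Any heterogeneity in price sensitivity or relative tastes therefore gives identification. The analyst need not know that the model is a latent-class logit, because Theorem~\ref{thm:lin} compares it with all regular models.

\section{Nearly Monotone Biased Predictor}

\begin{assumption}[Monotone bias]\label{as:mon}
On $\X$, $y=h(p_0)$ for an unknown strictly increasing function $h$.
\end{assumption}

\subsection{Identification}

\begin{theorem}[Identification up to scale]\label{thm:mon}
Consider a regular model.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{as:mon}, $m$ is identified on $\X$ up to a constant factor if and only if the values of $m$ at responsive prices in $\X$ are dense in $m(\X)$. The factor itself is never identified.
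\item Restrict attention to models with real-analytic $W$. Require $y=h(p_0)$ only on an unknown measurable subset with more than half the volume of $\X$, and let $y$ be arbitrary elsewhere. If $\X$ contains a responsive price, then $m$ is still identified up to a constant factor.
\end{enumerate}
\end{theorem}

The unknown factor reflects customers who buy at none of the prices considered. It affects neither elasticities nor revenue-maximizing prices.

\subsection{Change-in-Ratio Calibration}

Formula~\eqref{eq:grad} differentiates both the shares and the predictor, so it is sensitive to errors in either. We now derive an integrated version. From here on the model need not be regular, and the predictor need not preserve order exactly.

Write $x=(\xi,0)+t\one$, where $\xi\in\R^{J-1}$ holds the price differences and $t=x_J$. Choose a \emph{window} $\Xi\times T$, the product of a compact box and a compact interval, and a $C^1$ probability density $\omega$ on $\R^{J-1}$ supported in $\Xi$. Rescale $y$ affinely so that the predictor levels of interest form $[0,1]$. Let $\tau_a(\xi)$ solve $y(\xi,\tau_a(\xi))=a$, and define
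\[
S(a)=\int\omega(\xi)\,q_1(\xi,\tau_a(\xi))\,d\xi,\qquad G(a)=\int\partial_1\omega(\xi)\,\tau_a(\xi)\,d\xi .
\]
Here $S(a)$ is the average share of item 1 among buyers at level $a$. The function $G$ is computed from the predictor alone. For smooth $y$ with $\dot y>0$, integration by parts shows that $G(a)$ averages $\partial_1y/\dot y$, the predicted share of item 1 among marginal buyers. Let $\nu$ be the law of $(\xi,\tau_a(\xi))$ when $\xi\sim\omega$ and $a$ is independent and uniform on $[0,1]$.

\begin{assumption}[Window]\label{as:win}
There are constants $L>0$, $B\ge1$ and $m_0,\kappa\in(0,1)$ such that:
\begin{enumerate}[label=(\roman*)]
\item (Predictor) $y$ is Borel. For each $\xi\in\Xi$, the map $t\mapsto y(\xi,t)$ is continuous and strictly increasing on $T$, with range containing $[0,1]$. The function $G$ is $L$-Lipschitz.
\item (Overlap) $\nu\le B\,P$.
\item (Positive demand) $m(\bar x)\ge m_0$, where $\bar x$ is the coordinatewise maximum of the prices in the window.
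\item (Signal) $|S(a)-G(a)|\ge\kappa$ for all $a\in[0,1]$.
\end{enumerate}
\end{assumption}

Condition (iv) quantifies responsiveness. In a regular model with an exact smooth predictor and $\dot y>0$, Lemma~\ref{lem:key} shows that every responsive price has such a window after relabeling items, provided $P$ has a density bounded below nearby.

A \emph{link} is a nonincreasing function $\varphi:\R\to[0,1]$, meant to satisfy $m\approx\varphi(y)$. We measure its error by a weighted $L^1$ norm:
\[
\varepsilon(\varphi)=\int|m-\varphi(y)|\,d\nu+\int_{\Xi\times T}|m-\varphi(y)|\,|\partial_1\omega|\,d\xi\,dt .
\]
This allows small misorderings everywhere and large ones on a small set.

\begin{lemma}[Integrated identity]\label{lem:int}
For a link $\psi$ and $c\in\R$, let $H_{\psi,c}(a)=c-\int_0^a\psi\,dG$. Under Assumption~\ref{as:win}, for every link $\varphi$ there is $c^*\in\R$ such that
\begin{equation}\label{eq:int}
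\varphi\,(S-G)=H_{\varphi,c^*}+r\quad\text{on }[0,1],\qquad \int_0^1|r|\le2\varepsilon(\varphi).
\end{equation}
\end{lemma}

Equation~\eqref{eq:int} is linear in the link and one-dimensional for every $J$. When $\varepsilon(\varphi)=0$, it gives, for almost every $a$,
\[
\varphi(a)\ \propto\ \frac{1}{S(a)-G(a)}\exp\Big(-\int_0^a\frac{dG}{S-G}\Big).
\]

Our estimator minimizes the empirical residual of \eqref{eq:int} over one of two classes:
\[
\Psi_{\rm mon}=\{\text{links }\psi:\ \psi(1)\ge m_0\},\qquad
\Psi_{\rm lin}=\{\psi(a)=\sigma(\alpha-\beta a):\ \beta\ge m_0,\ m_0\le\psi\le1-m_0\text{ on }[0,1]\}.
\]
Split $[0,1]$ into equal bins $I_1,\dots,I_K$, and fix a Borel version of $G'$ bounded by $L$. For a finite signed measure $\mu$ on $[0,1]$ put
\[
\|\mu\|_{(j)}=\max_{\gamma\in\{1,\,G'/L\}}\ \sup_{\text{intervals }I\subseteq I_j}\Big|\int_I\gamma\,d\mu\Big|,\qquad \|\mu\|=\sum_{j=1}^K\|\mu\|_{(j)} .
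\]
A function $f$ is identified with the measure $f(a)\,da$. Let $\mathcal D$ consist of the sets
\[
D_{v,v'}=\{x:\ x\ge v',\ x_1<v_1,\ x_1-x_i<v_1-v_i\text{ for all }i\ge2\},\qquad v,v'\in\R^J .
\]
For $D\in\mathcal D$, let $\nu_D$ be the measure $\nu(x\in D,\ y(x)\in\cdot\,)$ on $[0,1]$.

\begin{algorithm}[ht]
\caption{Change-in-Ratio Calibration}\label{alg}
\textbf{Input:} purchases $(x_k,i_k)_{k\le n}$, predictor $y$, the window, $\omega$, $B$, $L$, $K$, and a class $\Psi$.
\begin{enumerate}
\item Put $y_k=y(x_k)$. Set $w_k=0$ unless $x_k$ is in the window and $y_k\in[0,1]$. Using prices only, choose the other weights in $[0,B]$ to minimize $\sum_j\Delta_j(w)$, where
\[
\Delta_j(w)=\sup_{D\in\mathcal D}\Big\|\frac1n\sum_kw_k\ind\{x_k\in D\}\,\delta_{y_k}-\nu_D\Big\|_{(j)} .
\]
\item Form the measure $\hat S=\frac1n\sum_kw_k\ind\{i_k=1\}\,\delta_{y_k}$.
\item Choose $(\hat\varphi,\hat c)\in\Psi\times\R$ minimizing $\|\psi\,(\hat S-G)-H_{\psi,c}\|$ to within $1/n$.
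\end{enumerate}
\textbf{Output:} $\hat m=\hat\varphi(y)$ and $\hat p_0=1-\hat m$.
\end{algorithm}

Step 1 corrects for the unknown distribution of arrivals. It is a convex problem, as is Step 3 for $\Psi_{\rm mon}$. For $\Psi_{\rm lin}$, Step 3 has three variables.

\subsection{Analysis}

Write $f^\circ=f/\int f\,d\nu$ for a function normalized to have mean one. Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs of Lemma~\ref{lem:int} and of the next two theorems.

\begin{theorem}[Finite-sample calibration error]\label{thm:upper}
Suppose Assumption~\ref{as:win} holds and $\varepsilon(\varphi)\le\varepsilon$ for some $\varphi\in\Psi$. Let $\Gamma=(1+L/\kappa)^2$. There is a constant $C$, depending only on $m_0$, such that Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item If $\Psi=\Psi_{\rm lin}$ and $K=1$, then
\[
\E\|\hat p_0-p_0\|_{L^1(\nu)}\le C\,\Gamma\Big[\Big(\frac{BJ}{n\kappa^2}\Big)^{1/2}+\frac\varepsilon\kappa\Big].
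\]
The same bound holds for $\E(|\hat\alpha-\alpha|+|\hat\beta-\beta|)$, where $(\alpha,\beta)$ and $(\hat\alpha,\hat\beta)$ are the parameters of $\varphi$ and $\hat\varphi$.
\item If $\Psi=\Psi_{\rm mon}$ and $K=\lceil(n\kappa^2/(BJ))^{1/3}\rceil$, then
\[
\E\|\hat m^\circ-m^\circ\|_{L^1(\nu)}\le C\,\Gamma\Big[\Big(\frac{BJ}{n\kappa^2}\Big)^{1/3}+\frac\varepsilon\kappa\Big].
\]
\end{enumerate}
\end{theorem}

The first term in each bound is sampling error, and the second is the cost of an inexact predictor. The algorithm does not need to know $\varepsilon$. The shares and the arrival measure are both unknown and $J$-dimensional, yet the exponents are those of one-dimensional problems. The reason is that utility maximization makes $q_1$ a mixture of indicators of sets in $\mathcal D$, a class with VC dimension at most $2J$.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $J\ge2$, $n\ge1$, $0<\kappa\le\kappa_0$ and $\varepsilon\ge0$. Consider all instances satisfying the hypotheses of Theorem~\ref{thm:upper} with $B=1$, $L=4\kappa$ and $m_0=1/20$. Every estimator, even one that knows $P$, has worst-case risk at least
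\[
c\min\Big\{1,\ (n\kappa^2)^{-1/2}+\frac\varepsilon\kappa\Big\}\ \text{ in case (i)},\qquad
c\min\Big\{1,\ (n\kappa^2)^{-1/3}+\frac\varepsilon\kappa\Big\}\ \text{ in case (ii)}.
\]
\end{theorem}

On this class and for fixed $J$, the bounds match jointly in $n$, $\kappa$ and $\varepsilon$, with no logarithmic gap. The effective sample size is $n\kappa^2$, and accurate calibration requires the predictor's error to be small relative to $\kappa$.

\section{Discussion and Extension}

\subsection{Pricing and Assortment Optimization}

Suppose one link $m=\sigma(\alpha-\beta y)$ holds on the window and on a family of offers with $|y|\le y_{\max}$. The offers may differ in prices, assortment and context, as in XTW. Then a single window calibrates all of them, including those where demand is exactly MNL:
\[
\sup|\hat m-m|\le\tfrac14\big(|\hat\alpha-\alpha|+y_{\max}|\hat\beta-\beta|\big).
\]
Revenue per arrival is $mR$, where $R\in[0,R_{\max}]$ is revenue per purchase. Purchases alone provide an estimate $\hat R$. Maximizing $\hat m\hat R$ loses at most $2R_{\max}\sup|\hat m-m|+2\sup|\hat R-R|$, and Theorem~\ref{thm:upper}(i) controls the first term.

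\subsection{Scope of the Results}

The number of arrivals may depend on prices in any way, but their valuation distribution within a context may not. Unlike XTW, we evaluate the predictor throughout the window and not only at observed transactions. The window is fixed in advance.

The overlap constant $B$ can grow with $J$, and we do not claim that Step 1 runs in time polynomial in $J$. Neither issue arises if the firm varies only the price of item 1 and a common surcharge, since the other items then merge into one and $J=2$. We do not claim that the dependence on $B$, $J$ or $L/\kappa$ is optimal. The hardest instances in Theorem~\ref{thm:lower} use close substitutes and vary with $n$, so faster rates may be possible for a fixed smooth model.

\section{Conclusion}

A biased predictor determines unobserved no-purchase behavior when marginal buyers choose differently from average buyers. Under affine bias this condition is necessary and sufficient for recovering market size. Under monotone bias, the same condition at a dense set of demand levels is necessary and sufficient for recovering demand up to scale. The gap between the two groups of buyers governs both the sample size and the predictor accuracy required.

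\section*{References}
\begin{description}[font=\normalfont,itemsep=0pt]\small
\item Abaluck, J. and Adams-Prassl, A. (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. \emph{Quarterly Journal of Economics} 136.
\item Armstrong, M. and Vickers, J. (2015). Which demand systems can be generated by discrete choice? \emph{Journal of Economic Theory} 158.
\item Bugni, F., Horowitz, J. and Zhang, L. (2026). Demand estimation without knowledge of outside good shares. arXiv:2602.19154.
\item Carath\'eodory, C. (1909). Untersuchungen \"uber die Grundlagen der Thermodynamik. \emph{Mathematische Annalen} 67.
\item Han, A. (1987). Non-parametric analysis of a generalized regression model. \emph{Journal of Econometrics} 35.
\item Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49.
\item Kelker, G. (1940). Estimating deer populations by a differential hunting loss in the sexes. \emph{Proceedings of the Utah Academy of Sciences, Arts and Letters} 17.
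\item Li, A., Talluri, K. and Tekin, M. (2025). Estimating demand with unobserved no-purchases on revenue-managed data. \emph{Manufacturing \& Service Operations Management} 27.
\item McFadden, D. (1981). Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.
\item Newman, J., Ferguson, M., Garrow, L. and Jacobs, T. (2014). Estimation of choice-based models using sales data from a single firm. \emph{Manufacturing \& Service Operations Management} 16.
\item Rockafellar, R.~T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2.
\item Talluri, K. and van Ryzin, G. (2004). Revenue management under a general discrete choice model of consumer behavior. \emph{Management Science} 50.
\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
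\item Vulcano, G., van Ryzin, G. and Ratliff, R. (2012). Estimating primary demand for substitutable products from sales transaction data. \emph{Operations Research} 60.
\item Xiong, J., Talluri, K. and Wang, H. (2026). Calibrating an imperfect auxiliary predictor for unobserved no-purchase choice. arXiv:2602.11505.
\item Zhang, L. (2024). Identification and estimation of market size in discrete choice demand models. Working paper.
\end{description}

\appendix

\section{Proofs of the Identification Results}\label{app:id}

In this appendix a tilde marks a second choice model.

\subsection{Proof of Lemma~\ref{lem:key}}

By \eqref{eq:wdz}, $\dot p_i=-\partial_i\dot W=\partial_im=\dot m\,g_i$. Since $p_i=mq_i$, we get $\dot m\,q+m\,\dot q=\dot m\,g$, which is \eqref{eq:key}. The vectors $g$ and $q$ are multiples of $\nabla m$ and $\nabla W$, and each sums to one. So they are equal exactly when the two gradients are parallel. Finally, $\nabla\log m=(\dot m/m)g$, which gives \eqref{eq:grad}. \qed

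\subsection{Constructing Compatible Models}

\begin{lemma}\label{lem:pert}
Consider a regular model. Let $\rho_s(x)$ be $C^\infty$ on $\R\times\R^J$ with $\rho_0\equiv1$. Suppose that $\nabla\rho_s$ is a multiple of $\nabla W$ at every point of $\X$. Then for all small $|s|$ there is a regular model with $\tilde q=q$ and $\tilde m=\rho_sm$ on $\X$.
\end{lemma}

\begin{proof}
The field $E_s=(\rho_s-1)\nabla W$ has a symmetric Jacobian on $\X$. Fix $x^0\in\X$ and $\chi\in C_c^\infty(\R^J)$ equal to one on $\X$, and set
\[
N_s(x)=\chi(x)\int_0^1E_s\big(x^0+u(x-x^0)\big)\cdot(x-x^0)\,du .
\]
By the Poincar\'e lemma on the convex set $\X$, we have $\nabla N_s=E_s$ there. The functions $N_s$ have a common compact support, and each of their derivatives tends to zero uniformly as $s\to0$.

Hence, for small $|s|$, the function $\partial_1\cdots\partial_J(p_0+\dot N_s)$ is positive and equals the original density outside a compact set. Its integral over $\{v\le x\}$ is $p_0(x)+\dot N_s(x)$. It is therefore a probability density with finite mean, and $\tilde m=m-\dot N_s$. By \eqref{eq:wdz}, $\tilde W=W+N_s$. So the new model is regular, and $-\partial_i\tilde W=\rho_sp_i$ on $\X$.
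\end{proof}

Proposition~\ref{prop:none} follows by taking $\rho_s=1+sW$, which is not constant on $\X$ when $s\ne0$.

\subsection{Proof of Theorem~\ref{thm:lin}}

A compatible model satisfies $\logit\tilde m=\alpha+\beta\logit m$ on $\X$ for some $\alpha,\beta$. Both purchase probabilities decrease along $\one$, so $\beta>0$ and $\tilde g=g$. If a responsive price exists, \eqref{eq:grad} gives $\tilde m=c\,m$ on a ball around it. Thus $\sigma(\alpha+\beta u)=c\,\sigma(u)$ on an interval, and by analyticity on $\R$. Letting $u\to\infty$ gives $c=1$. Hence $\alpha=0$ and $\beta=1$.

If no price is responsive, $\nabla m$ is a multiple of $\nabla W$ throughout $\X$. Apply Lemma~\ref{lem:pert} with $\rho_s=\sigma(s+\logit m)/m$, which is a function of $m$. The resulting model has the same shares and $\logit\tilde m=s+\logit m$. It satisfies Assumption~\ref{as:lin} with a different intercept. \qed

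\subsection{Proof of Proposition~\ref{prop:lc}}

Merge identical classes. Let $\ell_c(x)=\beta_c^{-1}\log\sum_ie^{u_{ci}-\beta_cx_i}$, and let $q^c$ be the shares of class $c$, which are constant along $\one$. By analyticity, the pairs $(\beta_c,\ell_c(x))$ are distinct for almost every $x$. Fix such an $x\in\X$. If $\dot q\equiv0$ on $\X$, then
\[
\sum_c\pi_c\big(q^c(x)-q(x)\big)\,\sigma\big(\beta_c(\ell_c(x)-t)\big)=0
\]
for small $t$, and hence as a meromorphic function of $t$.

Suppose some coefficient is nonzero, and among such classes take one with the largest $\beta_c$. Its term has a pole at $\ell_c(x)+\mathrm i\pi/\beta_c$. Another such class $c'$ could share this pole only if $\ell_{c'}(x)=\ell_c(x)$ and $\beta_{c'}$ were an odd multiple of $\beta_c$. Maximality and distinctness exclude this, so the pole does not cancel, a contradiction.

Hence all $q^c$ agree almost everywhere on $\X$. Since $\log(q_i^c/q_j^c)=u_{ci}-u_{cj}-\beta_c(x_i-x_j)$, the stated parameters agree. The converse is immediate. If $\dot q\not\equiv0$, its zero set is null by analyticity. \qed

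\subsection{Proof of Theorem~\ref{thm:mon}}

(i) A compatible model has $\tilde m=\Lambda(m)$ for a strictly increasing $\Lambda$ on the open interval $m(\X)$. Restricting to short segments parallel to $\one$ shows that $\Lambda$ is smooth with $\Lambda'>0$. Hence $\tilde g=g$. By \eqref{eq:grad}, the derivative of $\Lambda(u)/u$ vanishes at $u=m(x)$ for each responsive $x$. If these values are dense, $\Lambda(u)/u$ is constant.

If they are not dense, take a nonzero smooth function $b$ with compact support in an open subinterval of $m(\X)$ that contains none of them. By Lemma~\ref{lem:key}, $\rho_s=1+s\,b(m)$ satisfies the hypothesis of Lemma~\ref{lem:pert}. For small $s\neq0$, the map $u\mapsto u(1+sb(u))$ is strictly increasing. So the new model is compatible, and $\tilde m/m$ is not constant. Taking $\rho_s=1+s$ shows that the factor is never identified.

(ii) The good subsets of two compatible models intersect in a set $\mathcal G$ of positive volume, whose points $m$ and $\tilde m$ order identically. At a Lebesgue density point $x\in\mathcal G$, the nonzero vectors $\nabla m$ and $\nabla\tilde m$ are positively proportional. Otherwise there would be an open cone at $x$ in which, near $x$, one function increases and the other decreases, and this cone would meet $\mathcal G$.

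Thus $\tilde g=g$ on a set of positive volume, and by analyticity on $\X$. By \eqref{eq:grad}, $\tilde m/m$ is constant near a responsive price. By analyticity it is constant on $\X$. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:int}}

Write $e=m-\varphi(y)$ and $\bar e(\xi)=\int_T|e(\xi,t)|\,dt$. Fix $a\in[0,1]$, put $u=\varphi(a)$, and define
\[
U(\xi)=\min_{t\in T}\{W(\xi,t)+ut\},
\]
with smallest minimizer $t^*(\xi)$. The function $U$ is Lipschitz. It lies below $W(\cdot,t^*(\xi))+ut^*(\xi)$ and touches it at $\xi$. So $\partial_1U(\xi)=-p_1(\xi,t^*(\xi))$ wherever $U$ is differentiable. Integrating by parts,
\begin{equation}\label{eq:parts}
\int\omega\,p_1(\xi,t^*(\xi))\,d\xi=\int\partial_1\omega\;U\,d\xi .
\end{equation}

We next replace $t^*$ by $\tau_a$. The objective has derivative $u-m(\xi,t)$, which is nondecreasing in $t$. If $\tau_a<t^*$, then $m\ge u\ge\varphi(y)$ on $[\tau_a,t^*]$. If $t^*<\tau_a$, the reverse inequalities hold on $[t^*,\tau_a]$. In both cases $|m-u|\le|e|$ between the two points, and $m(\xi,t^*)$ lies between $m(\xi,\tau_a)$ and $u$. Therefore
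\begin{equation}\label{eq:U}
|U-W(\xi,\tau_a)-u\tau_a|\le\bar e(\xi),\qquad |m(\xi,t^*)-m(\xi,\tau_a)|\le|e(\xi,\tau_a)| .
\end{equation}
The functions $p_1,\dots,p_J$ are nonincreasing in $t$ and sum to $m$, so $p_1$ changes by no more than $m$ does. Also $p_1=(u+e)q_1$ at $(\xi,\tau_a)$. Hence
\begin{equation}\label{eq:p1}
|p_1(\xi,t^*)-u\,q_1(\xi,\tau_a)|\le2|e(\xi,\tau_a)| .
\end{equation}
By \eqref{eq:wdz},
\begin{equation}\label{eq:W}
\Big|W(\xi,\tau_a)-W(\xi,\tau_0)+\int_{\tau_0}^{\tau_a}\varphi(y)\,dt\Big|\le\bar e(\xi).
\end{equation}
Moreover,
\[
\int\partial_1\omega\int_{\tau_0}^{\tau_a}\varphi(y)\,dt\,d\xi=\int_0^a\varphi\,dG .
\]
This holds by the definition of $G$ when $\varphi$ is the indicator of a half-line, and in general because $\varphi=\int_0^1\ind\{\varphi>s\}\,ds$.

Substitute \eqref{eq:U}--\eqref{eq:W} into \eqref{eq:parts}, and set $c^*=\int\partial_1\omega\,W(\xi,\tau_0)\,d\xi$. We obtain the identity in \eqref{eq:int} with
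\[
|r(a)|\le2\int\omega\,|e(\xi,\tau_a)|\,d\xi+2\int|\partial_1\omega|\,\bar e\,d\xi .
\]
Integrating over $a$ completes the proof. \qed

\subsection{Estimating the Share Curve}

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). If a class of sets has VC dimension at most $d$ and $f\in L^2(P)$, the empirical measure $P_n$ satisfies
\begin{equation}\label{eq:vc}
\E\sup_D\Big|\int_Df\,d(P_n-P)\Big|\le C\sqrt{d/n}\;\|f\|_{L^2(P)},
\end{equation}
with $C$ absolute. The suprema below reduce to countable ones, so they are measurable.

\begin{lemma}\label{lem:S}
Under Assumption~\ref{as:win}, if $n\ge BJK$, then $\E\|\hat S-S\|\le Cm_0^{-1}\sqrt{BJK/n}$, with $C$ absolute.
\end{lemma}

\begin{proof}
\textbf{Step 1: Bias.} We have
\[
p_1(x)=\PP(x_1<V_1,\ x_1-x_i<V_1-V_i\text{ for all }i\ge2),\qquad \frac1m=\sum_{l\ge0}p_0^{\,l}.
\]
For $l\ge1$, $p_0^{\,l}$ is the distribution function of the coordinatewise maximum of $l$ independent copies of $V$. Represent the term $l=0$ by a point mass below the window. Add these laws and restrict the sum to $\{v'\le\bar x\}$. This gives a measure of mass $1/m(\bar x)$ whose distribution function equals $1/m$ on the window.

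Taking its product with the law of $V$, we find that $q_1(x)=\int\ind\{x\in D_{v,v'}\}\,d\Pi(v,v')$ on the window, where $\Pi$ has mass at most $1/m_0$. The measure $S(a)\,da$ is the image of $q_1\,d\nu$ under $y$. Consequently
\[
\big\|\E[\hat S\mid x_1,\dots,x_n]-S\big\|\le m_0^{-1}\sum_j\Delta_j(w).
\]

\textbf{Step 2: Balance.} The sets $D\cap\{y\in I\}$ are defined by $2J+2$ one-sided thresholds on fixed functions. In a shattered set each point can be excluded alone, so it is the unique extreme point for some threshold. The VC dimension is therefore at most $2J+2$.

The weights $w_k^*=(d\nu/dP)(x_k)$ are feasible. For $f=(d\nu/dP)\,\gamma(y)\,\ind\{y\in I_j\}$ we have $\|f\|_{L^2(P)}^2\le B/K$. By \eqref{eq:vc} and the choice of $w$,
\begin{equation}\label{eq:bal}
\E\sum_j\Delta_j(w)\le\E\sum_j\Delta_j(w^*)\le C\sqrt{BJK/n}.
\end{equation}

\textbf{Step 3: Noise.} Condition on the prices, and order the observations in bin $j$ by $y_k$. The variables $w_k\gamma(y_k)(\ind\{i_k=1\}-q_1(x_k))$ are independent and centered. Their sum over an interval is a difference of two partial sums. By Doob's $L^2$ inequality, the conditional expectation of $\|\hat S-\E[\hat S\mid x_1,\dots,x_n]\|_{(j)}$ is at most
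\[
\frac Cn\Big(\sum_{y_k\in I_j}w_k^2\Big)^{1/2}\le C\Big(\frac Bn\Big)^{1/2}\Big(\frac1K+\Delta_j(w)\Big)^{1/2}.
\]
Here we used $w_k\le B$ and the fact that some $D\in\mathcal D$ contains the window. By Cauchy--Schwarz, the sum over $j$ is at most $C\sqrt{BK/n}\,(1+\sum_j\Delta_j(w))^{1/2}$. Now apply \eqref{eq:bal} and $n\ge BJK$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Constants here depend only on $m_0$. All losses in the theorem are bounded by such a constant. We may therefore assume that $n\kappa^2\ge8BJ$ and $\Gamma\varepsilon/\kappa<m_0^2/32$. In particular, $n\ge BJK$.

Restricting a measure to an interval does not increase its norm. Integrating over level sets, and then using the Jordan decomposition, gives
\begin{equation}\label{eq:mult}
\begin{aligned}
\|f\mu\|&\le\|\mu\| &&\text{for monotone }f:[0,1]\to[0,1],\\
\|f\mu\|&\le\big(|f(0)|+\mathrm{TV}(f)\big)\|\mu\| &&\text{for $f$ of bounded variation.}
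\end{aligned}
\end{equation}

\textbf{Step 1: The function $H=H_{\varphi,c^*}$ stays away from zero.} Put $h_0=m_0\kappa/2$. By \eqref{eq:int}, $|H+r|\ge2h_0$. Suppose $|H|<h_0$ at some point. Since $H$ is $L$-Lipschitz, $|r|\ge h_0/2$ on an interval of length at least $\frac12\min\{1,h_0/L\}$. Then $\varepsilon\ge\frac{h_0}8\min\{1,h_0/L\}$, contradicting $\Gamma\varepsilon/\kappa<m_0^2/32$. Hence $|H|\ge h_0$ on $[0,1]$.

\textbf{Step 2: Eliminating the data.} Let $\hat H=H_{\hat\varphi,\hat c}$ and $\eta=\|\hat S-S\|+2\varepsilon+1/n$. The residual of the true link is
\[
\mu^*=\varphi(\hat S-G)-H=\varphi(\hat S-S)+r .
\]
By \eqref{eq:mult} and Step 3 of the algorithm, both $\mu^*$ and $\hat\mu=\hat\varphi(\hat S-G)-\hat H$ have norm at most $\eta$. The measure $\hat S$ cancels in
\[
Z:=\hat\varphi H-\varphi\hat H=\varphi\hat\mu-\hat\varphi\mu^*,
\]
so $Z$ is a function with $\|Z\|\le2\eta$.

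\textbf{Step 3: Stability.} The ratio $\rho=\hat H/H$ is Lipschitz. It satisfies $\hat\varphi=\rho\varphi+Z/H$ and, almost everywhere, $\rho'=-G'Z/H^2$. Using the multiplier $\gamma=G'/L$ in the norm, and then \eqref{eq:mult},
\[
\sup_a|\rho(a)-\rho(0)|\le L\|Z/H^2\|\le L\Big(\frac1{h_0^2}+\frac{2L}{h_0^3}\Big)2\eta,\qquad
\|Z/H\|\le\Big(\frac1{h_0}+\frac L{h_0^2}\Big)2\eta .
\]
Let $[f]_K=\sum_j\sup_{I\subseteq I_j}|\int_If|$, which is at most both $\|f\|$ and $\int_0^1|f|$. It follows that $[\hat\varphi-\rho(0)\varphi]_K\le C\Gamma\eta/\kappa$.

For a link, write $\psi^\circ=\psi/\int_0^1\psi$. This agrees with the earlier notation because $y$ is uniform under $\nu$. With $d=\hat\varphi-\rho(0)\varphi$, we have $\hat\varphi^\circ-\varphi^\circ=(d-\varphi^\circ\int_0^1d)/\int_0^1\hat\varphi$. Since $\hat\varphi\ge m_0$ on $[0,1]$,
\begin{equation}\label{eq:weak}
[\hat\varphi^\circ-\varphi^\circ]_K\le C\Gamma\eta/\kappa .
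\end{equation}

\textbf{Step 4: Monotone links.} On each bin, $\int|f|$ is at most $|\int f|$ plus $1/K$ times the oscillation of $f$. Since $\mathrm{TV}(\hat\varphi^\circ-\varphi^\circ)\le2/m_0$, Lemma~\ref{lem:S} and \eqref{eq:weak} give
\[
\E\int_0^1|\hat\varphi^\circ-\varphi^\circ|\le\frac{C\Gamma}\kappa\Big(\sqrt{\frac{BJK}n}+\varepsilon\Big)+\frac CK .
\]
Also $\|m^\circ-\varphi^\circ(y)\|_{L^1(\nu)}\le2\varepsilon/m_0$. The choice of $K$ proves (ii).

\textbf{Step 5: Affine links.} For $\theta=(\alpha,\beta)$ let $\psi_\theta(a)=\sigma(\alpha-\beta a)$. We claim that on the compact parameter set of $\Psi_{\rm lin}$,
\begin{equation}\label{eq:bilip}
|\theta-\theta'|\le C\,[\psi_\theta^\circ-\psi_{\theta'}^\circ]_1 .
\end{equation}
The smooth map $\theta\mapsto\psi_\theta^\circ\in C[0,1]$ is injective. Indeed, an identity $\psi_\theta=c\,\psi_{\theta'}$ extends to $\R$ by analyticity, and $a\to-\infty$ gives $c=1$. Its derivative is also injective. If the derivative vanishes in direction $(u,v)$, then $(1-\psi_\theta(a))(u-va)$ is constant on $[0,1]$, hence on $\R$. Letting $a\to-\infty$ shows that the constant is zero, so $u=v=0$.

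If \eqref{eq:bilip} failed, there would be convergent sequences $\theta_l\ne\theta_l'$ with $[\psi_{\theta_l}^\circ-\psi_{\theta_l'}^\circ]_1/|\theta_l-\theta_l'|\to0$. Since $[\cdot]_1$ is a norm on $C[0,1]$, injectivity forces a common limit. A limit of the unit directions of $\theta_l-\theta_l'$ would then lie in the kernel of the derivative. This proves the claim.

Combining \eqref{eq:weak}, \eqref{eq:bilip} and Lemma~\ref{lem:S} bounds $\E|\hat\theta-\theta|$. Finally, $\|\hat p_0-p_0\|_{L^1(\nu)}\le|\hat\theta-\theta|+\varepsilon$, which proves (i). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the lemmas of Le Cam and Assouad (Tsybakov, 2009, Theorems 2.2 and 2.12) in the following form. Let instances be indexed by $\{0,1\}^K$. Suppose that coordinate $j$ alone determines the target on the $j$th of $K$ disjoint sets, where flipping it changes the target by at least $d$ in $L^1$. Suppose also that neighboring instances have Kullback--Leibler divergence at most $C$. Then the minimax risk is at least $c(C)Kd$. The case $K=1$ is the two-point bound.

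It suffices to treat $J=2$, since we can append independent items whose valuations lie below all prices in the window. All constants below are absolute.

\textbf{Step 1: A family of choice models.} Write $x=(t+\xi,t)$. Let $\lambda=8\kappa$, $0<\ell\le1/2$ and $z=\xi/\ell$. Fix $b\in C_c^\infty(\R)$ with $b(z)=z$ on $[-1,1]$. A model is specified by a pair $(\varphi,\zeta)$ such that:
\begin{itemize}
\item $\varphi$ is the survival function of a variable $A$ with finite mean and a smooth positive density $f$ satisfying $f'/f\ge-1/(2\ell)$;
\item $\zeta$ is smooth, and $|\zeta|,|\zeta'|,|\zeta''|\le10$.
\end{itemize}
Define
\[
\tau(\xi,a)=a+\ell\log(1+e^{-z})-\ell\lambda\,b(z)\zeta(a),\qquad g=-\partial_\xi\tau=\sigma(-z)+\lambda b'(z)\zeta(a).
\]
For small $\kappa_0$ we have $\partial_a\tau\in[1/2,2]$. Let $Y(x)$ solve $\tau(\xi,Y)=t$, and put $p_0=1-\varphi(Y)$.

We check that $p_0$ is a distribution function. With subscripts denoting derivatives in $x_1$ and $x_2$,
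\[
Y_1=\frac g{\partial_a\tau},\qquad Y_2=\frac{1-g}{\partial_a\tau},\qquad Y_{12}=(-\partial_\xi+Y_2\,\partial_a)\frac g{\partial_a\tau}.
\]
Both $Y_1Y_2$ and $\ell Y_{12}$ equal $\sigma(z)\sigma(-z)$ off the support of $b$. On that support they differ from it by $O(\lambda)$, uniformly in $\ell$. For small $\kappa_0$, it follows that $\ell Y_{12}\ge Y_1Y_2/2\ge0$. Hence
\[
\partial_1\partial_2p_0=f'(Y)\,Y_1Y_2+f(Y)\,Y_{12}\ge0 .
\]
Also $|Y-\min\{x_1,x_2\}|\le\ell$. So $p_0$ has the required limits and is the distribution function of a vector $V$ with a density and finite mean.

By \eqref{eq:wdz}, $W=\E(\tau(\xi,A)-t)^+$, so $p_1=\E[g(\xi,A)\ind\{A>Y\}]$. For $|z|\le1$ this gives
\begin{equation}\label{eq:q}
q_1=\sigma(-z)+\lambda\bar\zeta(Y),\qquad \bar\zeta(a)=\E[\zeta(A)\mid A>a]=\zeta(a)+\frac1{\varphi(a)}\int_a^\infty\zeta'\varphi .
\end{equation}
There $q_1\in[1/5,4/5]$. If two such models have a common $P$ supported in $\{|z|\le1\}$, the divergence between their samples is therefore at most $Cn\int(q_1-\tilde q_1)^2dP$.

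\textbf{Step 2: Window and predictor.} For $0\le s\le1/5$ let
\[
\varphi_s(a)=\sigma(s-a),\qquad \zeta_s(a)=\sigma(a)^2-e^s\sigma(-a)^2 .
\]
Then $\varphi_s\in\Psi_{\rm lin}$, its density satisfies $f'/f\ge-1$, and $\zeta_0=2\sigma-1$. The predictor $y$ is always the function $Y$ built from $\zeta_0$. Take $\Xi=[-\ell,\ell]$, $T=[-1,2]$, $P=\nu$, and $\omega(\xi)=\ell^{-1}\omega_0(\xi/\ell)$ for a fixed $C^1$ density $\omega_0$ supported in $[-1,1]$.

Then $G=\int\omega_0(z)\sigma(-z)\,dz+\lambda\zeta_0$, which is $4\kappa$-Lipschitz. A model $(\varphi,\zeta_0)$ has $\varepsilon(\varphi)=0$ and
\[
S(a)-G(a)=\frac\lambda{\varphi(a)}\int_a^\infty\zeta_0'\,\varphi .
\]
For $\varphi=\varphi_0$ this equals $\lambda\sigma(-a)$, which is at least $2\kappa$ on $[0,1]$. It remains at least $\kappa$ whenever $4/5\le\varphi/\varphi_0\le5/4$. Every link below satisfies these inequalities, which also give $m(\bar x)\ge\frac45\sigma(-5/2)>1/20$. Thus these models satisfy Assumption~\ref{as:win}.

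\textbf{Step 3: Sampling error for affine links.} Take $\ell=1/2$ and compare $(\varphi_0,\zeta_0)$ with $(\varphi_s,\zeta_0)$, where $s=\frac15\min\{1,(n\kappa^2)^{-1/2}\}$. By \eqref{eq:q} the shares differ by $O(\kappa s)$, so the divergence is $O(1)$. The no-purchase probabilities differ by at least $cs$ in $L^1(\nu)$. The risk in case (i) is therefore at least a constant times $s$.

\textbf{Step 4: Sampling error for monotone links.} Take $K=\lceil(n\kappa^2)^{1/3}\rceil$ and $\ell=1/(4K)$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with integral zero and $|\chi|,|\chi'|,|\chi''|\le1/20$. For $v\in\{0,1\}^K$ use the model $(\varphi^v,\zeta_0)$, where
\[
\varphi^v(a)=\varphi_0(a)+\frac1K\sum_{j=1}^Kv_j\,\chi(Ka-j+1).
\]
Its density is positive and satisfies $f'/f\ge-2K$, as Step 1 requires. The integral $\int_0^1\varphi^v$ does not depend on $v$. So flipping $v_j$ changes $m^\circ$ only on bin $j$, by at least $cK^{-2}$ in $L^1(\nu)$.

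By \eqref{eq:q}, the flip changes $q_1$ by $O(\kappa/K)$ on that bin and by $O(\kappa/K^2)$ on the others. The divergence is $O(n\kappa^2K^{-3})=O(1)$. The risk in case (ii) is therefore at least $c/K$.

\textbf{Step 5: Predictor error.} Take $\ell=1/(2\sqrt n)$ and compare $(\varphi_0,\zeta_0)$ with $(\varphi_s,\zeta_s)$. Direct differentiation gives $(\sigma\varphi_s)'=\zeta_s\varphi_s'$. Hence $\bar\zeta=\sigma$ in both models.

The function $Y$ of the second model differs from $y$ by $O(\ell\kappa s)$. By \eqref{eq:q}, the shares differ by $O(\ell\kappa^2s)$. So the divergence is $O(1)$, and the second model satisfies the signal condition for small $\kappa_0$. Its purchase probability is $\varphi_s(y)+O(\ell\kappa s)$. Since $\int|\omega'|=O(1/\ell)$, it has $\varepsilon(\varphi_s)\le C\kappa s$.

Choose $s=c\min\{1,\varepsilon/\kappa\}$ with $c$ small. Both models then belong to both classes of instances. By \eqref{eq:bilip}, the links $\varphi_s$ and $\varphi_0$ differ by at least a constant times $s$ in $L^1[0,1]$ after normalization, and the same clearly holds before normalization. For small $\kappa_0$ this dominates the remainder $O(\ell\kappa s)$. The risk in both cases is therefore at least a constant times $\min\{1,\varepsilon/\kappa\}$.

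Taking the larger of this bound and the bound from Step 3 or Step 4 proves the theorem. \qed

\end{document}
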